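\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\crps}{CRPS}
\DeclareMathOperator{\err}{Err}
\newcommand{\re}{\mathit{re}}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Distributional regression with reject option:\\ a short proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic forecaster who may abstain on a fixed fraction of the inputs should abstain where the entropy of the Continuous Ranked Probability Score (CRPS) is largest. Dombry and Zaoui bounded the excess risk of the plug-in version of this rule, calibrated on $N$ unlabeled points. We give a short, self-contained proof of their theorem. Once the test point is pooled with the calibration points, the plug-in rule keeps a fixed number of the $N+1$ points and the optimal rule keeps a binomial number of them. The theorem follows from a comparison of these two finite sets and the variance of the binomial distribution. No pseudo-oracle, exponential inequality or analysis of the estimated threshold is needed. The proof gives smaller, explicit constants, and shows that the entropy need only be integrable rather than bounded.
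\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributional regression, one predicts the whole conditional law of a response $Y\in\R$ given covariates $X\in\R^d$. Such a prediction is commonly scored by the Continuous Ranked Probability Score (CRPS, \citealp{MW76,GR07}). When the conditional law is widely spread, even a perfect prediction scores poorly, and it may be better to abstain.

Learning with reject option goes back to Chow; see \citet{Chow70}. Plug-in rules whose rejection rate is calibrated on unlabeled data were studied by \citet{DH20} for classification and by \citet{ZDH20} for regression. \citet{DZ25} carried this approach over to distributional regression. Their main result (Theorem~1 in their paper) bounds the excess risk, for an arbitrary estimator of the conditional law, by the errors of that estimator, a calibration term of order $N^{-1/2}$ and a tie-breaking term.

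Their proof is the only one we know of. It introduces a pseudo-oracle, which thresholds the estimated entropy at its population quantile. The plug-in rule is compared with the pseudo-oracle through the probability integral transform, the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart90}, and a lemma of \citet{DH20} that combines an exponential deviation bound with a margin condition. The pseudo-oracle is then compared with the optimal rule by a case analysis involving both of their thresholds. We replace this scheme by a comparison of subsets of $\{0,\dots,N\}$.

The two devices we use are known separately. Treating the test point and the calibration points symmetrically is the basic idea of conformal prediction \citep{VGS05}, and averaging a loss over all these points underlies conformal risk control \citep{ABFLS24}. \citet{LLSW24} use conformal calibration to meet a rejection budget in regression. Second, selecting the $k$ best items by estimated rather than true values costs at most the $\ell_1$ estimation error. This is the usual plug-in bound for top-$k$ classification \citep[Section~7.1]{LJS21}; see also \citet[Appendix~E.3]{XA26} for a related comparison for abstention on a fixed test batch. Our observation is that the first device reduces the theorem to the second, up to the fluctuation of one binomial variable.

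\medskip\noindent\textbf{Contributions.} The model, the procedure and the form of the bound are due to \citet{DZ25}. This note adds the following.
\begin{enumerate}
\item We prove their theorem using only symmetry, an inequality between finite sums, and the binomial variance.
\item The proof lowers the coefficient of the divergence term from $2$ to $1$, and gives the value $1/\sqrt2$ for their unspecified constant. In the Wasserstein form of the bound, the coefficient drops from $3$ to $1$.
\item Changing one line of the proof removes the assumption that the entropy is bounded.
\end{enumerate}

\noindent\textbf{Outline of the paper.} Section~\ref{sec:framework} recalls the setting and the procedure, and Section~\ref{sec:guarantees} states the results. All proofs are given in full in the supplementary material, and none relies on a result from the works cited above.

\medskip\noindent\textbf{Notations.} We write $\mathcal P_1(\R)$ for the probability measures on $\R$ with a finite first moment, identified with their distribution functions, and $W_1(H,K)=\int_\R|H(t)-K(t)|\,dt$ for the Wasserstein distance. For finite sets, $|I|$ is the cardinality and $I\triangle J$ the symmetric difference.

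\section{General framework}
\label{sec:framework}

This section recalls the framework of \citet{DZ25}. Let $(X,Y)$ be a random pair in $\R^d\times\R$, and let $F^*_x\in\mathcal P_1(\R)$ be the conditional distribution function of $Y$ given $X=x$.

\subsection{The CRPS and the reject option}

For $H,K\in\mathcal P_1(\R)$ and $y\in\R$, the score, its entropy and its divergence are
\begin{gather*}
\crps(H,y)=\int_\R\big(H(t)-\one_{\{y\le t\}}\big)^2dt,\\
\ent(K)=\int_\R K(t)\big(1-K(t)\big)\,dt,\qquad
\Div(H,K)=\int_\R\big(H(t)-K(t)\big)^2dt .
\end{gather*}
Given a measurable map $x\mapsto F_x\in\mathcal P_1(\R)$, a predictor with reject option $\Gamma_F$ returns at $x$ either $F_x$ or the rejection symbol $\re$. The choice may use randomness independent of $(X,Y)$. The rejection rate is $r(\Gamma_F)=\P(\Gamma_F(X)=\re)$, and the error is $\err(\Gamma_F)=\E[\crps(F_X,Y)\mid\Gamma_F(X)\ne\re]$. When a rejection costs $\lambda\ge0$, the risk is
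\[
\mathcal R_\lambda(\Gamma_F)=\E\big[\crps(F_X,Y)\one_{\{\Gamma_F(X)\ne\re\}}\big]+\lambda\, r(\Gamma_F).
\]
Given $X$, the indicator $\one_{\{Y\le t\}}$ has mean $F^*_X(t)$ and variance $F^*_X(t)(1-F^*_X(t))$. Integrating the bias--variance decomposition over $t$ therefore gives
\begin{equation}
\label{eq:risk}
\mathcal R_\lambda(\Gamma_F)=\lambda+\E\Big[\big(\Div(F_X,F^*_X)+\ent(F^*_X)-\lambda\big)\one_{\{\Gamma_F(X)\ne\re\}}\Big].
\end{equation}

\subsection{Fixed rejection rate}

Fix a target rejection rate $\varepsilon\in(0,1)$.

\begin{assumption}
\label{ass:cont}
The law of $\ent(F^*_X)$ has no atom.
\end{assumption}

Let $\lambda_\varepsilon=\inf\{t:\P(\ent(F^*_X)\le t)\ge1-\varepsilon\}$, and define
\[
\Gamma^*_\varepsilon(X)=\begin{cases}F^*_X&\text{if }\ent(F^*_X)\le\lambda_\varepsilon,\\ \re&\text{otherwise.}\end{cases}
\]
Assumption~\ref{ass:cont} gives $r(\Gamma^*_\varepsilon)=\varepsilon$. The next statement, due to \citet{DZ25}, identifies $\Gamma^*_\varepsilon$ as the optimal rule. It explains the choice of benchmark and is not used in the other proofs.

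\begin{proposition}
\label{prop:oracle}
Under Assumption~\ref{ass:cont}, $\Gamma^*_\varepsilon$ minimizes $\mathcal R_{\lambda_\varepsilon}$ among all predictors, and minimizes $\err$ among those with rejection rate at most $\varepsilon$.
\end{proposition}

The excess risk of a predictor is $\mathcal E_{\lambda_\varepsilon}(\Gamma_F)=\mathcal R_{\lambda_\varepsilon}(\Gamma_F)-\mathcal R_{\lambda_\varepsilon}(\Gamma^*_\varepsilon)$.

\subsection{Data-driven procedure}

Let $x\mapsto\hat F_{n,x}\in\mathcal P_1(\R)$ be any estimator built from a labeled sample $\mathcal D_n$ of size $n$; any internal randomness of the estimator is counted as part of $\mathcal D_n$. Let $X_{n+1},\dots,X_{n+N}$, with $N\ge1$, be unlabeled copies of $X$. To break ties, let $\zeta,\zeta_1,\dots,\zeta_N$ be uniform on $[0,u]$, where $u>0$. All these variables, the sample $\mathcal D_n$ and the test pair $(X,Y)$ are mutually independent. The scores of the test point and of the calibration points are
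\[
s_0=\ent(\hat F_{n,X})+\zeta,\qquad s_i=\ent(\hat F_{n,X_{n+i}})+\zeta_i\quad(1\le i\le N),
\]
and the plug-in $\varepsilon$-predictor is
\[
\hat\Gamma_\varepsilon(X)=\begin{cases}\hat F_{n,X}&\text{if }\frac1N\sum_{i=1}^N\one_{\{s_i\le s_0\}}\le1-\varepsilon,\\ \re&\text{otherwise.}\end{cases}
\]
Its risk and its rejection rate are averages over $(X,Y,\zeta)$ alone, so they are random variables depending on $\mathcal D_n$ and $s_1,\dots,s_N$.

\section{Statistical guarantees}
\label{sec:guarantees}

Section~\ref{sec:consistency} states the main theorem, and Section~\ref{sec:unbounded} extends it to unbounded entropy. We first record the control of the rejection rate \citep[Proposition~5]{DZ25}, with an explicit constant. It comes from a classical computation on order statistics \citep{Wilks41}, and our proof of the theorem does not need it.

\begin{proposition}
\label{prop:rate}
For every $\varepsilon\in(0,1)$, we have $\E\big[|r(\hat\Gamma_\varepsilon)-\varepsilon|\big]\le1/\sqrt{2N}$.
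\end{proposition}

\subsection{Consistency result}
\label{sec:consistency}

\begin{assumption}
\label{ass:bounded}
The function $x\mapsto\ent(F^*_x)$ is bounded by a constant $M$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let $\varepsilon\in(0,1)$. Under Assumptions~\ref{ass:cont} and~\ref{ass:bounded},
\[
\E\big[\mathcal E_{\lambda_\varepsilon}(\hat\Gamma_\varepsilon)\big]
\le\E\big[\Div(\hat F_{n,X},F^*_X)\big]+\E\big[|\ent(\hat F_{n,X})-\ent(F^*_X)|\big]+\frac{M}{\sqrt{2N}}+\frac u2 .
\]
\end{theorem}

This contains Theorem~1 of \citet{DZ25}. For the same predictor and under the same assumptions, their bound is
\[
2\,\E\big[\Div(\hat F_{n,X},F^*_X)\big]+\E\big[|\ent(\hat F_{n,X})-\ent(F^*_X)|\big]+\frac{MC}{\sqrt N}+u,
\]
where $C$ is an absolute constant.

Each term has a direct meaning in the proof. The first is the cost of predicting $\hat F_{n,X}$ instead of $F^*_X$. The second and the fourth are the cost of ranking the $N+1$ points by their scores instead of their true entropies. The third is the cost of keeping a fixed number of these points, when the optimal rule keeps a binomial number.

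\begin{cor}
\label{cor:W1}
Under the assumptions of Theorem~\ref{thm:main},
\[
\E\big[\mathcal E_{\lambda_\varepsilon}(\hat\Gamma_\varepsilon)\big]\le\E\big[W_1(\hat F_{n,X},F^*_X)\big]+\frac{M}{\sqrt{2N}}+\frac u2 .
\]
\end{cor}

Thus the expected excess risk tends to zero as $n,N\to\infty$ and $u\to0$, whenever $\E[W_1(\hat F_{n,X},F^*_X)]\to0$. Any rate of convergence in $W_1$, such as the one used by \citet{DZ25} for nearest neighbors, can be inserted in this bound.

\subsection{Unbounded entropy}
\label{sec:unbounded}

The proof needs only the average distance from the entropy to the threshold, on each side of it. Writing $e=\ent(F^*_X)$, set
\[
M_\varepsilon=\max\big\{\E[\lambda_\varepsilon-e\mid e\le\lambda_\varepsilon],\ \E[e-\lambda_\varepsilon\mid e>\lambda_\varepsilon]\big\}.
\]

\begin{proposition}
\label{prop:unbounded}
Suppose that Assumption~\ref{ass:cont} holds and that $\E[e]<\infty$. Then the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:W1} hold with $M_\varepsilon$ in place of $M$. Moreover, $M_\varepsilon\le\E[e]/\varepsilon\le\E[|Y|]/\varepsilon$.
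\end{proposition}

Under Assumption~\ref{ass:bounded} we have $M_\varepsilon\le M$, so this version is never weaker.

\section{Conclusion and perspectives}

Pooling the test point with the calibration sample turns the excess risk bound of \citet{DZ25} into a comparison of two finite sets. The CRPS enters the proof of Theorem~\ref{thm:main} only through~\eqref{eq:risk}. The argument therefore applies to any loss whose conditional risk is a bounded entropy plus a nonnegative divergence. This includes the squared loss in the setting of \citet{ZDH20}, where the entropy is the conditional variance. We have not addressed the faster rates that those authors obtain under a margin condition.

\appendix
\section*{Supplementary material}

The results are proved in the order in which they were stated. The proof of Theorem~\ref{thm:main} can be read on its own, given the definitions and~\eqref{eq:risk}. Throughout, we write
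\[
\lambda=\lambda_\varepsilon,\qquad k=\lfloor N(1-\varepsilon)\rfloor+1 .
\]
Thus $1\le k\le N$ and $|k-(N+1)(1-\varepsilon)|\le1$, and $\hat\Gamma_\varepsilon$ predicts exactly when at most $k-1$ of the scores $s_1,\dots,s_N$ are less than or equal to $s_0$. The scores $s_0,\dots,s_N$ are almost surely distinct, because their perturbations are independent and have no atom.

\section{Proof of Section~\ref{sec:framework}}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
The integrand in~\eqref{eq:risk} is at least $\min\{\ent(F^*_X)-\lambda,0\}$, with equality for $\Gamma^*_\varepsilon$. This proves the first claim and shows that $\mathcal R_\lambda(\Gamma^*_\varepsilon)\le\lambda$. Hence, if $r(\Gamma_F)\le\varepsilon$,
\[
\err(\Gamma_F)-\lambda=\frac{\mathcal R_\lambda(\Gamma_F)-\lambda}{1-r(\Gamma_F)}
\ge\frac{\mathcal R_\lambda(\Gamma^*_\varepsilon)-\lambda}{1-r(\Gamma_F)}
\ge\frac{\mathcal R_\lambda(\Gamma^*_\varepsilon)-\lambda}{1-\varepsilon}
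=\err(\Gamma^*_\varepsilon)-\lambda.\qedhere
\]
\end{proof}

\section{Proof of Section~\ref{sec:guarantees}}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $V=1-r(\hat\Gamma_\varepsilon)$. One test point is accepted when its score is among the $k$ smallest of the $N+1$ scores. Two independent test points are both accepted when their scores are among the $k+1$ smallest of the $N+2$ scores. All orderings are equally likely, so
\[
\E[V]=\frac{k}{N+1},\qquad\E[V^2]=\frac{k(k+1)}{(N+1)(N+2)},\qquad
\operatorname{Var}(V)=\frac{k(N+1-k)}{(N+1)^2(N+2)}\le\frac1{4N}.
\]
Also $(\E[V]-(1-\varepsilon))^2\le(N+1)^{-2}\le1/(4N)$. Hence $\E[(r(\hat\Gamma_\varepsilon)-\varepsilon)^2]\le1/(2N)$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $e_0=\ent(F^*_X)$, and $e_i=\ent(F^*_{X_{n+i}})$ for $1\le i\le N$. Consider the following two subsets of $\{0,\dots,N\}$:
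\[
I=\{\text{indices of the $k$ smallest of }s_0,\dots,s_N\},\qquad J=\{i:e_i\le\lambda\}.
\]
Then $\hat\Gamma_\varepsilon$ predicts at $X$ if and only if $0\in I$, and $\Gamma^*_\varepsilon$ does so if and only if $0\in J$. For a set $A$ of indices, put $c(A)=\sum_{i\in A}(e_i-\lambda)$.

\medskip\noindent\textbf{Step 1: symmetry.} Given $\mathcal D_n$, the pairs $(e_i,s_i)$, $0\le i\le N$, are i.i.d. So $\E[(e_i-\lambda)(\one_{\{i\in I\}}-\one_{\{i\in J\}})]$ does not depend on $i$, and~\eqref{eq:risk} gives
\begin{align}
\E\big[\mathcal E_\lambda(\hat\Gamma_\varepsilon)\big]
&=\E\big[\Div(\hat F_{n,X},F^*_X)\one_{\{0\in I\}}\big]+\E\big[(e_0-\lambda)(\one_{\{0\in I\}}-\one_{\{0\in J\}})\big]\notag\\
&\le\E\big[\Div(\hat F_{n,X},F^*_X)\big]+\frac{\E[c(I)-c(J)]}{N+1}.\label{eq:sym}
\end{align}

\noindent\textbf{Step 2: comparing the two sets.} Add indices to $J$ if $|J|<k$, or delete indices from $J$ if $|J|>k$, to obtain a set $J'$ of size $k$. Since the $e_i$ and their quantile $\lambda$ lie in $[0,M]$,
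\begin{equation}
\label{eq:resize}
c(J')-c(J)=\sum_{i\in J\triangle J'}|e_i-\lambda|\le M\,\big||J|-k\big| .
\end{equation}
The sets $I$ and $J'$ have the same size, so $\lambda$ cancels in $c(I)-c(J')$, and $\sum_{i\in I}s_i\le\sum_{i\in J'}s_i$ by the definition of $I$. Hence
\begin{equation}
\label{eq:swap}
c(I)-c(J')\le\sum_{i=0}^N(e_i-s_i)\big(\one_{\{i\in I\}}-\one_{\{i\in J'\}}\big)\le\sum_{i=0}^N|e_i-s_i| .
\end{equation}

\noindent\textbf{Step 3: counting.} By Assumption~\ref{ass:cont}, $|J|$ is binomial with parameters $N+1$ and $1-\varepsilon$. Its variance is at most $(N+1)/4$, and its mean is within $1$ of $k$. By the Cauchy--Schwarz inequality and $(N+1)^2\ge4N$,
\[
\frac{\E\big[\,\big||J|-k\big|\,\big]}{N+1}\le\sqrt{\frac1{4(N+1)}+\frac1{(N+1)^2}}\le\frac1{\sqrt{2N}} .
\]
Inserting the sum of~\eqref{eq:resize} and~\eqref{eq:swap} in~\eqref{eq:sym}, we obtain
\[
\E\big[\mathcal E_\lambda(\hat\Gamma_\varepsilon)\big]\le\E\big[\Div(\hat F_{n,X},F^*_X)\big]+\E\big[|e_0-s_0|\big]+\frac M{\sqrt{2N}} .
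\]
The theorem follows, since $|e_0-s_0|\le|\ent(\hat F_{n,X})-\ent(F^*_X)|+\zeta$ and $\E[\zeta]=u/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W1}]
For $a,b\in[0,1]$ we have $|a-b|+|1-a-b|=\max\{|1-2a|,|1-2b|\}\le1$. Multiplying by $|a-b|$ gives
\[
(a-b)^2+|a(1-a)-b(1-b)|\le|a-b| .
\]
Taking $a=H(t)$ and $b=K(t)$ and integrating over $t$, we get $\Div(H,K)+|\ent(H)-\ent(K)|\le W_1(H,K)$. It remains to apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Since the $e_i$ are integrable, the proof of Theorem~\ref{thm:main} remains valid except for the inequality in~\eqref{eq:resize}. Build $J'$ by adding or deleting the smallest available indices, so that $J'$ is a function of $J$. The $e_i$ are i.i.d., so conditionally on $J$, the variable $e_i$ has the law of $e$ given $e\le\lambda$ if $i\in J$, and the law of $e$ given $e>\lambda$ otherwise. Thus
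\[
\E\big[c(J')-c(J)\,\big|\,J\big]=\sum_{i\in J\triangle J'}\E\big[|e_i-\lambda|\,\big|\,J\big]\le M_\varepsilon\,\big||J|-k\big| ,
\]
which replaces~\eqref{eq:resize} and gives both bounds.

Finally, $0\le\lambda\le\E[e\mid e>\lambda]$, so both terms defining $M_\varepsilon$ are at most $\E[e\mid e>\lambda]\le\E[e]/\varepsilon$. Moreover,
\[
e\le\int_{-\infty}^0F^*_X(t)\,dt+\int_0^\infty\big(1-F^*_X(t)\big)\,dt=\E\big[|Y|\,\big|\,X\big],
\]
and hence $\E[e]\le\E[|Y|]$.
\end{proof}

\end{document}
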